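\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{mainq}{Main Question}
\newtheorem*{principle}{Principle (S)}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\Baire}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A doubling law for stable phase retrieval]{Stable phase retrieval on \v{C}ech--Stone remainders: a doubling law independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

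\begin{abstract}
Let $K$ be the \v{C}ech--Stone remainder of a non-compact locally compact Polish space, or the Stone space of $\Pw(\N)/\I$ for an analytic P-ideal $\I$. We prove that, in the Silver model, $C(K^m)$ embeds into $C(K^n)$ doing stable phase retrieval (SPR) if and only if $n\geq 2m$, whereas under the Continuum Hypothesis it always does. In particular, ZFC does not decide whether $\ell_\infty/c_0=C(\N^*)$ embeds into itself doing SPR. In the Silver model we also show that a space of continuous functions with a Borel presentation contains an SPR copy of $C(\N^*)$ exactly when it contains a copy of $C(\N^*\times\N^*)$. The proofs rest on a local lifting theorem, valid in that model, for operators into an arbitrary normed space with a Borel presentation.
\end{abstract}

\maketitle

\section{Introduction}

A detector in a diffraction experiment records the intensity of a wave and loses its phase. \emph{Phase retrieval} is the task of reconstructing a signal from data of this kind, up to a global unimodular factor. Since the data are never exact, the reconstruction is useful only if it is stable (see the survey \cite{GKR}).

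Freeman, Oikhberg, Pineau and Taylor \cite{FOPT} placed the problem in the setting of Banach lattices, and studied which Banach spaces can be embedded into a given lattice so that stable recovery is possible on the image. For the lattice $C(K)$, the issue is how much room stability takes up in the compact space $K$. In this paper we measure that room for \v{C}ech--Stone remainders and their powers. The answer depends on the axioms of set theory.

\subsection{Motivation and preliminary results}
Throughout, the scalar field $\K$ is $\mathbb R$ or $\mathbb C$, operators are linear and bounded, compact spaces are Hausdorff, $\N=\{0,1,\dots\}$, and the exponents $m,n$ are positive integers.

\begin{defi}[{\cite[Definitions 3.1 and 3.2]{FOPT}}]
A linear subspace $Z$ of a Banach lattice does \emph{phase retrieval (PR)} if any two vectors of $Z$ with the same modulus differ by a unimodular factor. It does \emph{stable phase retrieval (SPR)} with constant $C$ if
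\[
\min_{|\lambda|=1}\|u-\lambda v\|\leq C\bigl\||u|-|v|\bigr\|\qquad (u,v\in Z).
\]
An embedding does SPR if its range does.
\end{defi}

If $u,v$ are non-zero and disjoint, then $u+v$ and $u-v$ have the same modulus and are not proportional. Hence a subspace doing PR contains no such pair.

Over the reals, $C(K)$ has an infinite-dimensional SPR subspace precisely when $K$ has infinitely many accumulation points \cite[Theorem 6.1]{FOPT}. Garc\'ia-S\'anchez and de Hevia \cite{GH} showed that $C[1,\omega^\alpha]$ embeds isometrically into itself doing SPR for $3\leq\alpha<\omega$, that this fails for $\alpha=1,2$, and they asked about $\alpha=\omega$. Among spaces on non-scattered compacta, $C[0,1]$ and $\ell_\infty$ have isometric SPR self-embeddings over both fields \cite{FOPT,GHT}. One might therefore expect the obstructions to disappear once $K$ has no isolated points. The next classical space to test is $\ell_\infty/c_0=C(\N^*)$, where $\Omega^*=\beta\Omega\setminus\Omega$. Here Cantor--Bendixson derivatives give no information.

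\begin{mainq}
How large must $K$ be for $C(K)$ to contain an SPR copy of $C(\N^*)$, or of $C((\N^*)^m)$? In particular, does $C(\N^*)$ embed into itself doing SPR?
\end{mainq}

We give $\Pw(\N)$ the Cantor topology. Ideals on $\N$ are assumed to be proper and to contain the finite sets. An ideal $\I$ is a \emph{P-ideal} if for every countable subfamily of $\I$ there is a member of $\I$ that contains each of its sets up to a finite set. We write $K_\I$ for the Stone space of $\Pw(\N)/\I$.

By a \emph{corona} we mean either $\Omega^*$, with $\Omega$ a non-compact locally compact Polish space, or $K_\I$, with $\I$ an analytic P-ideal. Examples are $\N^*$, $\mathbb R^*$, and $K_\I$ for the ideal of sets of density zero. We will use the following dichotomy.

\begin{theorem}[Solecki \cite{So}]\label{thm:solecki}
Let $\I$ be an analytic ideal.
\begin{enumerate}[(i)]
\item If $\I$ is a P-ideal, there is a monotone subadditive $\phi:\Pw(\N)\to[0,\infty)$, with $\phi(\varnothing)=0$ and $\phi(A)=\lim_l\phi(A\cap[0,l))$, such that
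\[
\I=\{A:\textstyle\lim_l\phi(A\setminus[0,l))=0\}.
\]
In particular, $\I$ is Borel.
\item Otherwise, there is $h:\N\to\N^2$ such that $h^{-1}(A)\in\I$ exactly when $A\subseteq[0,l)\times\N$ for some $l$.
\end{enumerate}
\end{theorem}

\subsection{Summary of the results}
Section \ref{sec:obs} collects the constructions. For every compact $K$, the space $C(K^m)$ embeds into $C(K^{2m})$ doing SPR. Under the Continuum Hypothesis (CH), if $K$ is a corona, it even embeds into $C(K)$ doing SPR.

In Section \ref{sec:lift} we isolate a principle (S) and prove that it holds in the Silver model. We deduce from (S) that every operator from $C((\N^*)^m)$ into a normed space with a Borel presentation (Definition \ref{def:borel}) has, locally, a continuous lifting (Theorem \ref{thm:lift}).

Section \ref{sec:main} contains our answers to the Main Question. \emph{Assuming} (S), we prove the following over both scalar fields.
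\begin{itemize}
\item If $K$ is a corona, then $C(K^m)$ embeds into $C(K^n)$ doing SPR if and only if $n\geq2m$. For $n<2m$ no injective operator has a range doing PR, and for $n<m$ there is no injective operator at all (Theorem \ref{thm:doubling}).
\item If $C(K)$ has a Borel presentation as an algebra, then it contains an SPR copy of $C((\N^*)^m)$ if and only if it contains an isomorphic copy of $C((\N^*)^{2m})$. Both copies can then be chosen isometric (Theorem \ref{thm:square}).
\item If $\I$ is an analytic ideal, then $C(K_\I)$ contains an SPR copy of $\ell_\infty/c_0$ if and only if $\I$ is not a P-ideal. The same holds for every reduced product over $\I$ of non-zero separable Banach lattices (Theorem \ref{thm:ideals}).
\end{itemize}

The closest earlier results concern Boolean homomorphisms. Just \cite{Ju} proved that, consistently, $(\N^*)^{n+1}$ is not a continuous image of $(\N^*)^n$. Theorem \ref{thm:doubling} extends this from composition operators to all operators. Farah and Shelah \cite{FS} built, from a measurable cardinal, a model in which all homomorphisms between quotients of $\Pw(\N)$ by Borel ideals have locally continuous liftings. We borrow their plan of reflecting to an intermediate model and reading the image of a generic real continuously.

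On the linear side, Brech and Koszmider \cite{BK} and Dow \cite{Dow} obtained consistent restrictions on $\ell_\infty$-sums inside $\ell_\infty/c_0$. Koszmider and Rodr\'iguez-Porras \cite{KR} proved, under OCA and MA, that two special classes of automorphisms of $\ell_\infty/c_0$ are locally induced by bijections. The Boolean arguments depend on the identity $\Phi(x\cap A)=\Phi(x)\cap\Phi(A)$, which has no counterpart for operators. We replace it by an averaging argument that uses only the norm of the target space.

\section{Some observations on the Main Question}\label{sec:obs}

The first observation is that the square of a compact space always has enough room. It is an instance of polarization, and related constructions appear in \cite{FOPT,GHT}. Put $\zeta=1$ in the real case and $\zeta=e^{i\pi/4}$ in the complex case.

\begin{lemma}\label{lem:square}
Let $L$ be compact. Then $Jf(s,t)=\frac12(f(s)+\zeta f(t))$ defines an isomorphic embedding of $C(L)$ into $C(L^2)$, and $f\mapsto(f\otimes1,Jf)$ is an isometric embedding of $C(L)$ into $C(L^2\sqcup L^2)$. Both do SPR with constant $14$.
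\end{lemma}

\begin{proof}
Clearly $\|J\|\leq1$, and on the diagonal $Jf$ equals $f$ times a constant of modulus at least $\frac12$. It remains to prove that $\min_{|\lambda|=1}\|f-\lambda g\|\leq14\delta$, where $\delta=\||Jf|-|Jg|\|$.

We may assume that $\|g\|\leq\|f\|=1$. The diagonal gives $\||f|-|g|\|\leq2\delta$. Let $w=f(s)\overline{f(t)}-g(s)\overline{g(t)}$. From
\[
4|Jf(s,t)|^2=|f(s)|^2+|f(t)|^2+2\re\bigl(\bar\zeta f(s)\overline{f(t)}\bigr)
\]
we get $|\re(\bar\zeta w)|\leq8\delta$. Exchanging $s$ and $t$ gives $|\re(\zeta w)|\leq8\delta$, so $|w|\leq12\delta$. Choose $t$ with $|f(t)|=1$, and rotate $f$ and $g$ so that $f(t)=1$ and $g(t)\geq0$. Then $|f(s)-g(s)|\leq|w|+1-g(t)\leq14\delta$ for every $s$.
\end{proof}

Following \cite{GH}, an operator $U:C(L)\to C(K)$ has \emph{property $(*)$} if each $t\in L$ admits a point $p\in K$ with $U^*\delta_p=\delta_t$. A contraction with property $(*)$ is an isometry and satisfies $\||f|-|g|\|\leq\||Uf|-|Ug|\|$. It therefore preserves SPR subspaces and their constants \cite[Proposition 3.1]{GH}. Composition with a continuous surjection $K\to L$ is an example.

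Given contractions $U_1,\dots,U_k:C(L)\to C(K)$, the formula
\begin{equation}\label{eq:product}
UF(p)=\int_{L^k}F\,d\bigl(U_1^*\delta_p\otimes\dots\otimes U_k^*\delta_p\bigr)
\end{equation}
defines a contraction $U:C(L^k)\to C(K)$. Indeed, $UF$ is continuous when $F$ is an elementary tensor, and these tensors span a dense subspace.

\begin{lemma}\label{lem:inside}
If $K$ is a corona, there is a contraction $C((\N^*)^m)\to C(K^m)$ with property $(*)$.
\end{lemma}

\begin{proof}
By \eqref{eq:product}, applied with one operator for each coordinate of $K^m$, it suffices to treat $m=1$.

If $K=\Omega^*$, choose continuous functions $0\leq\varphi_i\leq1$ on $\Omega$ whose supports are compact, disjoint and locally finite, with $\varphi_i(t_i)=1$ for some $t_i$. The map $x\mapsto\sum_ix(i)\varphi_i$ induces a contraction $\ell_\infty/c_0\to C_b(\Omega)/C_0(\Omega)$. Property $(*)$ at an ultrafilter $u\in\N^*$ is witnessed by $\lim_ut_i\in\Omega^*$.

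If $K=K_\I$, then $\I$ has the Baire property. By the theorem of Jalali-Naini and Talagrand \cite{Ta}, there is a finite-to-one $h:\N\to\N$ such that $h^{-1}(B)\in\I$ only for finite $B$. Hence $K_\I$ maps continuously onto $\N^*$.
\end{proof}

\begin{prop}\label{prop:positive}
\leavevmode
\begin{enumerate}[(i)]
\item If $K$ is compact and $n\geq2m$, then $C(K^m)$ embeds into $C(K^n)$ doing SPR. For $K=\N^*$ the embedding can be chosen isometric.
\item Assume CH. If $K$ is a corona, then $C(K^m)$ embeds isometrically into $C(K^n)$ doing SPR, for all $m,n$.
\item If $\I$ is an analytic ideal that is not a P-ideal, then $C((\N^*)^m)$ embeds isometrically into $C(K_\I)$ doing SPR, for all $m$.
\end{enumerate}
In each case the SPR constant is at most $14$.
\end{prop}

\begin{proof}
Part (i) follows from Lemma \ref{lem:square}, since $K^n$ maps onto $K^{2m}$ and $\N^*$ is homeomorphic to $\N^*\sqcup\N^*$.

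For (ii), the space $K^{2m}\sqcup K^{2m}$ has weight at most $2^{\aleph_0}=\aleph_1$. By Parovi\v{c}enko's theorem \cite{Pa}, it is a continuous image of $\N^*$. Now combine Lemmas \ref{lem:square} and \ref{lem:inside} with a projection of $K^n$ onto $K$.

For (iii), let $\mathcal J$ be the ideal of subsets of $\N^{2m}$ on which the function $\min$ is bounded. The level sets of $\min$ are infinite, so $\mathcal J$ is isomorphic to the ideal on $\N^2$ in Theorem \ref{thm:solecki}(ii). Thus $K_\I$ maps onto $K_{\mathcal J}$. The latter is the preimage of $(\N^*)^{2m}$ under the canonical surjection $\beta(\N^{2m})\to(\beta\N)^{2m}$. So $K_\I$ maps onto $(\N^*)^{2m}$, and (i) applies.
\end{proof}

\section{A reduction to continuous liftings}\label{sec:lift}

The embedding given by CH comes from a transfinite construction. In this section we show that, in the Silver model, every embedding is locally definable.

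\subsection{Borel presentations}

\begin{defi}\label{def:borel}
A \emph{Borel presentation} of a normed space $X$ is a surjection $\pi:Y\to X$, defined on a Borel subset $Y$ of a Polish space, such that $(y_1,\dots,y_r)\mapsto\|\sum_i\lambda_i\pi y_i\|$ is Borel for all $r$ and all scalars $\lambda_i$.

A Borel presentation of $C(K)$ \emph{as an algebra} is one for which $(y_1,\dots,y_r)\mapsto\|\varphi(\pi y_1,\dots,\pi y_r)\|$ is Borel for all $r$ and all continuous $\varphi:\K^r\to\K$.
\end{defi}

For Banach spaces $X_j$ and an ideal $\I$, the \emph{reduced product} $\prod_\I X_j$ is the quotient of the space of bounded sequences $y=(y_j)$ by the kernel of the seminorm
\[
\inf\bigl\{r>0:\{j:\|y_j\|>r\}\in\I\bigr\}.
\]
It is a Banach lattice if the $X_j$ are. An element is \emph{supported on} $W\subseteq\N$ if it has a representative vanishing outside $W$.

If $\I$ is Borel and the $X_j$ are separable, the bounded sequences form a Borel subset of $\prod_jX_j$, and the quotient map is a Borel presentation. If moreover $X_j=C(L_j)$, with $L_j$ compact and metrizable, then $\prod_\I X_j$ is a $C(K)$-space. This is then a presentation as an algebra, because continuous functions act coordinatewise. Taking singletons for the $L_j$ gives $C(K_\I)$. Similarly, $C_b(\Omega)\subseteq C(\Omega)$, with the compact-open topology, presents the algebra $C(\Omega^*)$.

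\begin{lemma}\label{lem:powers}
If $C(K)$ has a Borel presentation as an algebra, so does $C(K^n)$.
\end{lemma}

\begin{proof}
For $y\in Y^r$, let $\Sigma(y)\subseteq\K^r$ be the range of $(\pi y_1,\dots,\pi y_r)$. This compact set meets the open set $\{\varphi\neq0\}$ exactly when $\|\varphi(\pi y_1,\dots,\pi y_r)\|>0$. Hence $\Sigma$ is Borel for the Vietoris topology.

Code a sum of $r$ elementary tensors by a point of $Y^{rn}$. The norm of a given continuous function of finitely many such sums depends continuously on the joint range of all their factors. It is therefore a Borel function of the codes. Finally, code $u\in C(K^n)$ by any sequence of codes of sums $u_l\to u$ with $\|u_{l+1}-u_l\|\leq2^{-l}$. These sequences form a Borel set, and the required functions are pointwise limits of Borel functions.
\end{proof}

\subsection{Liftings obtained by averaging}

A \emph{cube} is a set $[E,A]=\{E\cup B:B\subseteq A\}$, where $E,A\subseteq\N$ are disjoint and $A$ is infinite. The elements of $A$ are its \emph{free coordinates}. Enumerating $A$ identifies the cube with $\Pw(\N)$, and its subcubes with the cubes of $\Pw(\N)$.

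We will often use that \emph{a non-meager Borel subset of a cube contains a cube}. Indeed, such a set is comeager in a clopen subcube. A comeager subset of $\Pw(\N)$ contains all sets that agree with a suitable fixed set on infinitely many intervals of a suitable partition of $\N$. It then suffices to prescribe the coordinates in every second interval.

Write $\Baire=\N^\N$. The following statement is in the spirit of the Covering Property Axiom \cite{CP}. No regularity is assumed of the function in it.

\begin{principle}
For every function $f:\Pw(\N)\to\Baire$ there are a cube $Q$ and a continuous map $F:Q\times\Baire\to\Baire$ with the following property. For every cube $R\subseteq Q$, each non-meager Borel subset of $R\times\Baire$ contains a point $(x,s)$ with $F(x,s)=f(x)$.
\end{principle}

A map $f$ from a cube into a normed space has \emph{bounded variation} if there is $c$ such that
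\begin{equation}\label{eq:bv}
\Bigl\|\sum_{i=1}^r\bigl(f(z_i)-f(x)\bigr)\Bigr\|\leq c
\end{equation}
whenever the sets $z_1\triangle x,\dots,z_r\triangle x$ are pairwise disjoint. It is \emph{invariant} if $f(x)=f(z)$ whenever $x\triangle z$ is finite.

Our main example comes from an operator $T$ defined on $C((\N^*)^m)$. Let $\chi_x\in C(\N^*)$ be the class of the characteristic function of $x\subseteq\N$, and put
\[
f_T(x)=T(\chi_x\otimes\dots\otimes\chi_x).
\]
This map is invariant. It satisfies \eqref{eq:bv} with $c=m\|T\|$, since at each point of $(\N^*)^m$ at most $m$ of the functions $\chi_{z_i}^{\otimes m}-\chi_x^{\otimes m}$ are non-zero. For $v_1,\dots,v_m\in C(\N^*)$ write
\[
\langle v_1,\dots,v_m\rangle=\sum_{\tau\in S_m}v_{\tau(1)}\otimes\dots\otimes v_{\tau(m)}.
\]
If $E,B_1,\dots,B_m$ are pairwise disjoint, inclusion--exclusion gives
\begin{equation}\label{eq:polar}
T\langle\chi_{B_1},\dots,\chi_{B_m}\rangle=\sum_{t\subseteq\{1,\dots,m\}}(-1)^{m-|t|}f_T\Bigl(E\cup\bigcup_{j\in t}B_j\Bigr).
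\end{equation}
When all the $B_j$ are infinite, $\langle\chi_{B_1},\dots,\chi_{B_m}\rangle$ has norm one.

\begin{theorem}\label{thm:lift}
Assume (S). Let $\pi:Y\to X$ be a Borel presentation of a normed space, let $Q_0$ be a cube, and let $f:Q_0\to X$ have bounded variation. Then there are a cube $Q\subseteq Q_0$ and a continuous map $g:Q\to Y$ such that $\pi\circ g=f|_Q$.
\end{theorem}

\begin{proof}
Since $Y$ is a continuous image of $\Baire$, we may assume that $Y=\Baire$. Choose any $\tilde f:Q_0\to\Baire$ with $\pi\circ\tilde f=f$. Apply (S) to $\tilde f$, obtaining $Q_1=[E,A]\subseteq Q_0$ and $F$.

For each $r\geq1$, partition $A$ into infinite sets $A_1,\dots,A_r$, and let $\Xi_r=\prod_{i\leq r}(\Pw(A_i)\times\Baire)$. For $x\in Q_1$ and $\xi=(b_i,s_i)_{i\leq r}\in\Xi_r$, put
\[
z_i=(x\setminus A_i)\cup b_i,\qquad a_r(x,\xi)=\frac1r\sum_{i=1}^r\pi F(z_i,s_i).
\]
We claim that, for \emph{every} $x\in Q_1$,
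\begin{equation}\label{eq:average}
\|a_r(x,\xi)-f(x)\|\leq c/r\quad\text{for comeager many }\xi\in\Xi_r.
\end{equation}

Fix $x$, and let $H_i$ be the set of pairs $(b_i,s_i)$ with $F(z_i,s_i)=\tilde f(z_i)$. As $b_i$ varies, $z_i$ runs through a subcube of $Q_1$. So $H_i$ meets every non-meager Borel subset of $\Pw(A_i)\times\Baire$.

It follows that $H_1\times\dots\times H_r$ meets every non-meager Borel set $B\subseteq\Xi_r$. Indeed, the first coordinates over which $B$ has a non-meager section form a non-meager Borel set, by the Kuratowski--Ulam and Montgomery--Novikov theorems \cite[8.41, 16.1]{Ke}. We choose such a coordinate in $H_1$ and continue by induction.

On $H_1\times\dots\times H_r$ we have $a_r(x,\xi)=\frac1r\sum_if(z_i)$, and the sets $z_i\triangle x\subseteq A_i$ are disjoint. By \eqref{eq:bv}, the inequality in \eqref{eq:average} holds there. The set where it fails is Borel, so it is meager. This proves the claim.

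Two comeager sets intersect, so for $x\in Q_1$ and $y\in Y$ we obtain
\[
\pi y=f(x)\iff\forall r\ \ \{\xi\in\Xi_r:\|a_r(x,\xi)-\pi y\|\leq c/r\}\text{ is comeager}.
\]
The right-hand side does not involve $f$, and it defines a Borel subset of $Q_1\times Y$ by \cite[16.1]{Ke}. By the Jankov--von Neumann theorem \cite[18.1]{Ke}, this set contains the graph of a Baire measurable map $g:Q_1\to Y$. Such a map has a continuous restriction to a dense $G_\delta$ set \cite[8.38]{Ke}, and hence to a cube.
\end{proof}

\subsection{Principle (S) in the Silver model}

This is the only part of the paper that uses forcing. Silver forcing $\mathbb S$ is the set of cubes ordered by inclusion. Let $\PP$ be its countable support iteration of length $\omega_2$. The \emph{Silver model} is $V[G]$, where $V$ satisfies CH and $G$ is $\PP$-generic over $V$.

For cubes, write $R\leq_lQ$ if $R\subseteq Q$ and the first $l$ free coordinates of $Q$ are free in $R$. For finite $\Gamma\subseteq\omega_2$, write $q\leq_{\Gamma,l}p$ if $q\leq p$ and $q|\alpha\Vdash q(\alpha)\leq_lp(\alpha)$ for all $\alpha\in\Gamma$. We use four standard facts about such iterations (see \cite[Sections 5 and 7]{Ba} and \cite[Section 4]{FS}).
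\begin{enumerate}
\item[(F1)] For $\delta<\omega_2$, $V[G]$ is a generic extension of $V[G_\delta]$ by $\PP$ as computed there. Also, $\PP$ is equivalent to $\mathbb S*\dot\PP$.
\item[(F2)] For every function $\Phi\in V[G]$ from reals to reals, there is $\delta<\omega_2$ such that the restriction of $\Phi$ to $V[G_\delta]$ belongs to $V[G_\delta]$.
\item[(F3)] Below any cube there is a cube which forces a given $\mathbb S$-name for an element of $\Baire$ to be a ground model continuous function of the generic real.
\item[(F4)] If $q_{l+1}\leq_{\Gamma_l,l}q_l$, where the finite sets $\Gamma_l$ increase and cover the supports of all the $q_l$, then $(q_l)$ has a lower bound.
\end{enumerate}

For $\sigma:\Gamma\to2^l$, let $p*\sigma$ be obtained from $p$ by fixing the first $l$ free coordinates of $p(\alpha)$ according to $\sigma(\alpha)$, for each $\alpha\in\Gamma$. These finitely many conditions are predense below $p$, and $q\leq_{\Gamma,l}p$ implies $q*\sigma\leq p*\sigma$. Moreover,
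\begin{equation}\label{eq:amalg}
\text{if }r\leq p*\sigma,\text{ there is }q\leq_{\Gamma,l}p\text{ with }q*\sigma\leq r.
\end{equation}
To see this, let $q(\alpha)$ be a name equal to $p(\alpha)$ unless $r|\alpha$ is in the generic filter. In that case let it be $r(\alpha)$, with the first $l$ free coordinates of $p(\alpha)$ made free again if $\alpha\in\Gamma$. Induction on $\alpha$ shows that $(q*\sigma)|\alpha\leq r|\alpha$.

The next lemma is a variant of Shelah's strong properness \cite[Chapter IX]{Sh}. A function $\psi:\N^{<\N}\to\N$ determines a continuous map $\hat\psi:\Baire\to\Baire$ by $\hat\psi(s)(l)=\psi(s|(l+1))$.

\begin{lemma}\label{lem:tail}
Let $p\in\PP$ and let $\dot y$ be a name for an element of $\Baire$. There is $\psi:\N^{<\N}\to\N$ such that, for every non-meager Borel set $B\subseteq\Baire$, some $q\leq p$ forces that $\dot y=\hat\psi(s)$ for some $s\in B$.
\end{lemma}

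\begin{proof}
Let $\mathfrak M$ be a countable elementary submodel of a large $H(\theta)$ containing $\PP,p,\dot y$. Put $p_\varnothing=p$. Given $p_t$, let $(p_{t^\frown i})_{i\in\N}$ list all conditions in $\mathfrak M$ that extend $p_t$ and decide $\dot y(|t|)$. Let $\psi(t^\frown i)$ be the value decided, and put $\psi(\varnothing)=0$.

Write $[t]$ for the set of $s\in\Baire$ extending $t$. Given $B$, choose $t_0$ and dense open sets $O_l$ with $[t_0]\cap\bigcap_lO_l\subseteq B$. Choose finite sets $\Gamma_l$ increasing to $\mathfrak M\cap\omega_2$. Starting with $q_0=p_{t_0}$ and $\mathcal T_0=\{t_0\}$, we construct $q_l\in\mathfrak M$ and finite sets $\mathcal T_l\subseteq\N^{<\N}$ such that:
\begin{itemize}
\item $q_{l+1}\leq_{\Gamma_l,l}q_l$, and $\{p_t:t\in\mathcal T_l\}$ is predense below $q_l$;
\item each $t'\in\mathcal T_{l+1}$ properly extends a member of $\mathcal T_l$ and satisfies $[t']\subseteq O_l$.
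\end{itemize}

Suppose that $q_l$ and $\mathcal T_l$ are given. Any $r\leq q_l$ in $\mathfrak M$ is compatible with some $p_t$, $t\in\mathcal T_l$. By elementarity, $p_{t^\frown i}\leq r$ for some $i$. Extending $t^\frown i$, we find $t'$ with $[t']\subseteq O_l$ and $p_{t'}\leq r$. Use this observation and \eqref{eq:amalg}, inside $\mathfrak M$, once for each $\sigma:\Gamma_l\to2^l$. We obtain $q_{l+1}\leq_{\Gamma_l,l}q_l$ in $\mathfrak M$ and nodes $t'_\sigma$ as above with $q_{l+1}*\sigma\leq p_{t'_\sigma}$. These nodes form $\mathcal T_{l+1}$.

Let $q$ be a lower bound of $(q_l)$. A generic filter containing $q$ contains, for each $l$, some $p_t$ with $t\in\mathcal T_l$. By K\"onig's lemma there is a chain $t_l\in\mathcal T_l$ with every $p_{t_l}$ in the filter. Its union $s$ lies in $B$, and $\hat\psi(s)$ is the interpretation of $\dot y$.
\end{proof}

\begin{theorem}\label{thm:silver}
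Principle (S) holds in the Silver model.
\end{theorem}

\begin{proof}
Suppose that $f\in V[G]$ is a counterexample. For each pair $(Q,F)$ choose a pair $\Phi(Q,F)=(R,B)$ witnessing the failure. Thus $R\subseteq Q$ is a cube, $B$ is a non-meager Borel subset of $R\times\Baire$, and
\begin{equation}\label{eq:fail}
F(x,s)\neq f(x)\quad\text{for all }(x,s)\in B.
\end{equation}
Regard $\Phi$ as a function on real codes, and take $\delta$ as in (F2). By (F1), $V[G]$ is an $\mathbb S*\dot\PP$-extension of $V_0=V[G_\delta]$. Let $x$ be the real added by the first factor, and let $\dot y\in V_0$ be a name for $f(x)$.

Work in $V_0$, and take any condition $(Q_0,\dot p)$. Lemma \ref{lem:tail}, applied to $\dot p$ and $\dot y$ after the first step, gives an $\mathbb S$-name $\dot\psi$. By (F3), there are a cube $Q\subseteq Q_0$ and a continuous map $z\mapsto\psi_z$ on $Q$ such that $Q\Vdash\dot\psi=\psi_{\dot x}$. Put $F(z,s)=\hat\psi_z(s)$ and $(R,B)=\Phi(Q,F)$. This pair belongs to $V_0$, and $B$ is non-meager there by absoluteness.

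The points $z\in R$ whose section $B_z$ is non-meager form a non-meager Borel set, which contains a cube $R'$. By $\boldsymbol\Pi^1_1$-absoluteness, $R'$ forces that $B_{\dot x}$ is non-meager. By the choice of $\dot\psi$, some $(R',\dot q)\leq(Q_0,\dot p)$ forces
\[
\exists s\ \bigl((\dot x,s)\in B\text{ and }F(\dot x,s)=\dot y\bigr).
\]
The conditions obtained in this way form a dense set in $V_0$. One of them lies in the generic filter, which contradicts \eqref{eq:fail}.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Reduced products}

We first show that, over a P-ideal, an invariant map of bounded variation acts coordinate by coordinate on some cube. Once a continuous lifting is available, this follows from the method of stabilizers used for Boolean quotients (see \cite{Ju} and \cite[Section 1.5]{Fa}).

\begin{prop}\label{prop:local}
Assume (S). Let $\I$ be an analytic P-ideal and let $X_j$ be separable Banach spaces. Let $Q_0$ be a cube, and let $f:Q_0\to\prod_\I X_j$ be invariant and of bounded variation. There are a cube $Q=[E,A]\subseteq Q_0$ and a map $h:\N\to A$ such that $f(x)-f(z)$ is supported on $h^{-1}(x\triangle z)$ for all $x,z\in Q$.
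\end{prop}

\begin{proof}
By Theorem \ref{thm:lift}, after passing to a subcube and identifying it with $\Pw(\N)$, we have a continuous map $g:\Pw(\N)\to\prod_jX_j$ lifting $f$. Let $\phi$ be as in Theorem \ref{thm:solecki}, and put
\[
D_k(x,z)=\{j:\|g(x)_j-g(z)_j\|>2^{-k}\}.
\]
By invariance, $D_k(x,z)\in\I$ whenever $x\triangle z$ is finite.

We construct $A=\{a_0<a_1<\cdots\}$, integers $j_0<j_1<\cdots$ and the set $E$, starting with $a_0=j_0=0$. Suppose that $a_{k-1}$, $j_{k-1}$ and $E\cap[0,a_{k-1}]$ have been chosen. Call $\sigma\subseteq[0,a_{k-1}]$ a \emph{pattern} if it agrees with $E\cap[0,a_{k-1}]$ outside $\{a_0,\dots,a_{k-1}\}$. Let $\mathcal F_l$ be the family of sets $t\subseteq(a_{k-1},\infty)$ such that
\[
\phi\bigl(D_k(\sigma\cup t,\tau\cup t)\setminus[0,l)\bigr)\leq2^{-k}\quad\text{for all patterns }\sigma,\tau.
\]
These families increase with $l$, and every $t$ belongs to one of them. They are closed, because a failure of the inequality is witnessed by finitely many coordinates $j$.

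By Baire's theorem there are $j_k>j_{k-1}$, $a_k>a_{k-1}$ and $t_k\subseteq(a_{k-1},a_k)$ such that $\mathcal F_{j_k}$ contains every $t$ with $t\cap(a_{k-1},a_k)=t_k$. Enlarging $a_k$ and using uniform continuity, we also arrange that
\begin{equation}\label{eq:unif}
D_k(x,z)\cap[0,j_k)=\varnothing\quad\text{whenever }x,z\text{ agree below }a_k.
\end{equation}
Put $E\cap(a_{k-1},a_k)=t_k$. This completes the construction. Let $h$ take the value $a_k$ on $J_k=[j_k,j_{k+1})$.

Suppose that $x,z\in[E,A]$ agree at $a_k$. Let $x'$ agree with $z$ below $a_k$ and with $x$ from $a_k$ on. By the choice of $t_k$, the set $N_k=D_k(x,x')\cap J_k$ has $\phi(N_k)\leq2^{-k}$ (for $k=0$ it is empty). Since $x'$ and $z$ agree below $a_{k+1}$, condition \eqref{eq:unif} for $k+1$ gives
\[
\|g(x)_j-g(z)_j\|\leq2^{1-k}\qquad(j\in J_k\setminus N_k).
\]
The function $\phi$ is countably subadditive, so the union of these sets $N_k$ belongs to $\I$. Hence the restriction of $g(x)-g(z)$ to the complement of $h^{-1}(x\triangle z)$ represents $0$.
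\end{proof}

\begin{theorem}\label{thm:ideals}
Assume (S). Let $\I$ be an analytic ideal, let $X_j$ be non-zero separable Banach lattices, and put $X=\prod_\I X_j$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\ell_\infty/c_0$ embeds isometrically into $X$ doing SPR.
\item Some injective operator $T:\ell_\infty/c_0\to X$ has a range doing PR.
\item $\I$ is not a P-ideal.
\end{enumerate}
\end{theorem}

\begin{proof}
Choosing a positive unit vector in each $X_j$ embeds $C(K_\I)$ into $X$ as an isometric sublattice. So (iii) implies (i) by Proposition \ref{prop:positive}, and (i) clearly implies (ii).

If $\I$ is a P-ideal and $T$ is injective, apply Proposition \ref{prop:local} to $f_T$. For $B\subseteq A$, the vector $T\chi_B=f_T(E\cup B)-f_T(E)$ is supported on $h^{-1}(B)$. Two disjoint infinite subsets of $A$ therefore give two non-zero disjoint vectors in the range of $T$, which fails PR.
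\end{proof}

\subsection{Powers of a corona}

Let $C(K)=\prod_\I C(L_j)$, where $\I$ is an analytic P-ideal and the $L_j$ are non-empty metrizable compacta. The indicator of a set $W\subseteq\N$ determines an idempotent of $C(K)$, and hence a clopen set $\widehat W\subseteq K$. Disjoint sets give disjoint clopen sets.

To pass from $K$ to $K^n$, we find finitely many reference points that serve for all the functions $f(x)$ at once. Each $f(x)$ is then approximately determined by its one-variable sections through those points.

\begin{prop}\label{prop:localn}
Assume (S), and let $K$ be as above. Let $Q_0$ be a cube, let $f:Q_0\to C(K^n)$ be invariant and of bounded variation, and let $\eps>0$. There are a cube $Q=[E,A]\subseteq Q_0$ and a map $h:\N\to A$ such that
\[
|f(x)(p)-f(z)(p)|\leq4n\eps
\]
whenever $x,z\in Q$ and no coordinate of $p\in K^n$ lies in $\widehat W$, where $W=h^{-1}(x\triangle z)$.
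\end{prop}

\begin{proof}
For $u\in C(K^n)$ and a non-empty $D\subseteq K$, define a pseudometric on $K$ by
\[
d_u^D(a,b)=\sup|u(v_1,\dots,a,\dots,v_n)-u(v_1,\dots,b,\dots,v_n)|.
\]
The supremum is over the $n$ positions that $a$ and $b$ can share, and over all choices of the other coordinates in $D$. Write $d_u=d_u^K$. Let $\nu(u)$ be the largest size of a subset of $K$ whose points are at mutual $d_u$-distances greater than $\eps$.

\emph{Step 1: $\nu\circ f$ is bounded on a cube.} Apply Theorem \ref{thm:lift} with the presentation from Lemma \ref{lem:powers}. On a subcube, $f(x)$ is within $\eps/3$ of a sum $u_x$ of elementary tensors whose code is continuous in $x$. The number of tensors and the norms of their factors are Borel functions of $x$. They are therefore bounded by some integer $r$ on a smaller cube $Q_1$. For $x\in Q_1$,
\[
d_{f(x)}(a,b)\leq\tfrac23\eps+r^n\max_w|w(a)-w(b)|,
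\]
where $w$ runs through the at most $rn$ factors of $u_x$. Since a ball of $\K^{rn}$ is totally bounded, $\nu\circ f$ is bounded on $Q_1$.

\emph{Step 2: the reference points.} Choose $x_0\in Q_1$ maximizing $\nu\circ f$, and a set $D_0\subseteq K$ attaining $\nu(f(x_0))$. Choose a finite $D\supseteq D_0$ such that $d_{f(x_0)}^D(a,b)>\eps$ for all distinct $a,b\in D_0$.

There is a cube $Q_2\subseteq Q_1$ such that $f(x)=f(x_0)$ on $D^n$ for all $x\in Q_2$. To see this, take an uncountable almost disjoint family of infinite sets $A_\gamma$ of free coordinates of $Q_1$. Suppose that none of the cubes $[x_0\setminus A_\gamma,A_\gamma]$ works. Then there are $v\in D^n$, $\lambda\in\{\pm1,\pm i\}$ and $\eta>0$ such that infinitely many of them contain a point $z_\gamma$ with
\[
\re\lambda\bigl(f(z_\gamma)(v)-f(x_0)(v)\bigr)>\eta.
\]
By invariance, any finite number of the sets $z_\gamma\triangle x_0$ can be made disjoint without changing $f(z_\gamma)$. This contradicts \eqref{eq:bv}.

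For $x\in Q_2$, the points of $D_0$ are still at mutual $d_{f(x)}$-distances greater than $\eps$. As $\nu(f(x))\leq|D_0|$, every point of $K$ is within $d_{f(x)}$-distance $\eps$ of $D_0$.

\emph{Step 3: reduction to one variable.} Send $x\in Q_2$ to the list of all functions obtained from $f(x)$ by fixing $n-1$ coordinates in $D$. If the list has length $l$, this is an invariant map of bounded variation into $C(K)^l=\prod_\I C(L_j)^l$. Let $Q\subseteq Q_2$ and $h$ be given for it by Proposition \ref{prop:local}.

Take $x,z,p$ as in the statement, and put $u=f(x)$ and $u'=f(z)$. These functions agree on $D^n$, and at every point that has one coordinate equal to some $p_i$ and the others in $D$. Choose $q_i,q_i'\in D_0$ with $d_u(p_i,q_i)\leq\eps$ and $d_{u'}(p_i,q_i')\leq\eps$. Then $d_u^D(p_i,q_i')=d_{u'}^D(p_i,q_i')\leq\eps$, so $d_u^D(q_i,q_i')\leq2\eps$. Changing one coordinate at a time gives
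\[
|u(p)-u(q)|\leq n\eps,\qquad|u(q)-u(q')|\leq2n\eps,\qquad|u'(q')-u'(p)|\leq n\eps.
\]
Since $u(q')=u'(q')$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:doubling}
Assume (S), and let $K$ be a corona.
\begin{enumerate}[(i)]
\item If $n<m$, there is no injective operator $C(K^m)\to C(K^n)$.
\item If $n<2m$, the range of every injective operator $C(K^m)\to C(K^n)$ contains two non-zero disjoint functions.
\end{enumerate}
Consequently, $C(K^m)$ embeds into $C(K^n)$ if and only if $n\geq m$, and it embeds doing SPR if and only if $n\geq2m$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:inside}, it suffices to consider an operator $T:C((\N^*)^m)\to C(K^n)$. We may also assume that $K$ is as in Proposition \ref{prop:localn}. This is clear for $K_\I$. For $\Omega^*$, take a locally finite cover $(L_j)$ of $\Omega$ by non-empty compact sets. Restriction embeds $C(\Omega^*)$ as a unital $*$-subalgebra of the reduced product of the $C(L_j)$ over the ideal of finite sets. The spectrum of this product thus maps onto $\Omega^*$, and its $n$-th power maps onto $(\Omega^*)^n$.

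Fix $\eps>0$ and apply Proposition \ref{prop:localn} to $f_T$. Let $B_1,\dots,B_{2m}\subseteq A$ be pairwise disjoint, and put
\[
u=T\langle\chi_{B_1},\dots,\chi_{B_m}\rangle,\qquad v=T\langle\chi_{B_{m+1}},\dots,\chi_{B_{2m}}\rangle,\qquad W_j=h^{-1}(B_j).
\]
Suppose that $j\leq m$ and that no coordinate of $p$ lies in $\widehat W_j$. Pairing the terms $t$ and $t\cup\{j\}$ in \eqref{eq:polar} gives $|u(p)|\leq2^{m+1}n\eps$. For $j>m$ the same estimate holds for $v(p)$. The sets $\widehat W_j$ are pairwise disjoint, so at most $n$ of them contain a coordinate of $p$. Hence
\begin{equation}\label{eq:small}
\|u\|\leq2^{m+1}n\eps\ \text{ if }n<m,\qquad\bigl\||u|\wedge|v|\bigr\|\leq2^{m+1}n\eps\ \text{ if }n<2m.
\end{equation}

Repeat this for $\eps=1/k$, $k\geq1$, each time inside the previous cube. The sets $A^k$ of free coordinates decrease. Choose disjoint infinite sets $B_1,\dots,B_{2m}$ such that every $B_j\setminus A^k$ is finite. Replacing $B_j$ by $B_j\cap A^k$ changes neither $u$ nor $v$, so \eqref{eq:small} holds for all $\eps>0$. Thus $u=0$ if $n<m$, and $|u|\wedge|v|=0$ if $n<2m$. Since $u$ and $v$ are images of unit vectors, (i) and (ii) follow. The last assertion now follows from Proposition \ref{prop:positive}(i).
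\end{proof}

Together with Proposition \ref{prop:positive}(ii) and Theorem \ref{thm:silver}, this gives the announced independence.

\begin{corr}
Let $n<2m$. If ZFC is consistent, it neither proves nor refutes that $C((\N^*)^m)$ embeds into $C((\N^*)^n)$ doing SPR, whether or not the embedding is required to be isometric. In particular, the existence of an SPR embedding of $\ell_\infty/c_0$ into itself is independent of ZFC.
\end{corr}

\subsection{Arbitrary Borel presentations}

Finally, we show that the square in Lemma \ref{lem:square} is needed for every target algebra with a Borel presentation. The next lemma is a theorem of ZFC. It combines the non-distortion argument of James \cite{Ja} with Ramsey theory. Let $\D$ be the closed unit ball of $\K$. We regard $\D^\N$ as the set of representatives of the unit ball of $\ell_\infty/c_0$.

\begin{lemma}\label{lem:james}
Let $\Lambda:(\ell_\infty/c_0)^k\to C(K)$ be a bounded $k$-linear map such that $\Lambda(\chi_{B_1},\dots,\chi_{B_k})\neq0$ for all infinite $B_j\subseteq\N$. Suppose that $x\mapsto\|\Lambda(x)\|$ is Borel on $(\D^\N)^k$. Then there is a contraction $C((\N^*)^k)\to C(K)$ with property $(*)$.
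\end{lemma}

\begin{proof}
For a $k$-tuple $B$ of infinite sets, let $\rho(B)>0$ be the norm of $\Lambda$ restricted to tuples $x$ with $x_j$ supported on $B_j$. Choose a decreasing sequence of tuples $B^l$ such that $\rho(B^{l+1})$ is within $2^{-l}$ of the infimum of $\rho$ below $B^l$. Then $\rho$ is constant below any tuple that is almost contained in every $B^l$. After restricting to such a tuple, relabeling and rescaling, we may assume that $\rho\equiv1$.

For $x\in(\D^\N)^k$ and sets $M_j\subseteq\N$ we have
\begin{equation}\label{eq:extend}
1-\|\Lambda(x)\|\leq2^k\bigl(1-\|\Lambda(\chi_{M_1}x_1,\dots,\chi_{M_k}x_k)\|\bigr).
\end{equation}
This follows by treating one variable at a time, since $\chi_{M_j}x_j$ is the midpoint of $x_j$ and another element of $\D^\N$. The same inequality holds for any $k$-linear map of norm at most one.

Every $\rho(B)$ is attained. Indeed, split each $B_j$ into infinitely many infinite pieces. Choose a tuple $x^l$ supported on the $l$-th pieces with $\|\Lambda(x^l)\|>1-2^{-l}$, and apply \eqref{eq:extend} to the pointwise sum of the $x^l$.

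For an infinite set $M=\{i_0<i_1<\cdots\}$ and $\theta\in\D^\N$, let $x_j(M,\theta)$ take the value $\theta_t$ at $i_t$ when $t\equiv j\pmod k$, and vanish elsewhere. The set of pairs $(M,\theta)$ with $\|\Lambda(x(M,\theta))\|=1$ is Borel, and it has a non-empty section over each $M$. By the Jankov--von Neumann theorem it contains the graph of a map $M\mapsto\theta(M)$ that is measurable for the $\sigma$-algebra generated by the analytic sets.

All sets in this $\sigma$-algebra are completely Ramsey, by the theorems of Silver and Ellentuck \cite[19.14, 29.8]{Ke}. So, for a finite set $s$, any infinite set above $s$ has an infinite subset $N'$ such that $\theta_{|s|}(s\cup M')$ varies by at most $2^{-|s|}$ over the infinite sets $M'\subseteq N'$. Choose the elements of an infinite set $N$ one at a time, applying this at each step to all subsets $s$ of the elements already chosen. We obtain scalars $c_s\in\D$, indexed by the finite sets $s\subseteq N$, such that
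\[
|\theta_t(M)-c_{\{i_0,\dots,i_{t-1}\}}|\leq2^{-t}\quad\text{for all }t\text{ and all }M=\{i_0<i_1<\cdots\}\subseteq N.
\]

Take successive finite sets $I_l\subseteq N$, and vectors $w_l\in\D^\N$ supported on $I_l$ whose values on $I_l$ form a $2^{-l}$-net of $\D$. The formula $Rx=\sum_lx(l)w_l$ defines a contraction on $\ell_\infty/c_0$. Put $\Lambda'(x)=\Lambda(Rx_1,\dots,Rx_k)$.

Given infinite sets $B_1,\dots,B_k$, choose $l_0<l_1<\cdots$ with $l_t\in B_j$ for $t\equiv j\pmod k$. Then choose recursively $i_t\in I_{l_t}$ with $|w_{l_t}(i_t)-c_{\{i_0,\dots,i_{t-1}\}}|\leq2^{-t}$, and put $M=\{i_t:t\in\N\}$. Modulo $c_0$, the vector $x_j(M,\theta(M))$ is a restriction of $R\chi_{B_j}$. By \eqref{eq:extend}, $\|\Lambda'(\chi_{B_1},\dots,\chi_{B_k})\|=1$. Hence the closed sets
\[
Z(B_1,\dots,B_k)=\{p\in K:|\Lambda'(\chi_{B_1},\dots,\chi_{B_k})(p)|=1\}
\]
are non-empty. They increase with the $B_j$, by \eqref{eq:extend} for the scalar maps $x\mapsto\Lambda'(x)(p)$.

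Define contractions $U_j:\ell_\infty/c_0\to C(K)$ by
\[
U_jx=\overline{\Lambda'(1,\dots,1)}\cdot\Lambda'(1,\dots,x,\dots,1),
\]
with $x$ in position $j$. Let $u_1,\dots,u_k\in\N^*$. By compactness, some $p$ belongs to $Z(B_1,\dots,B_k)$ for all choices of $B_j\in u_j$. The measure $U_j^*\delta_p$ has norm at most one and total mass one. Its integral against $\chi_B$ has modulus one for every $B\in u_j$, so it equals $\delta_{u_j}$. Therefore the contraction \eqref{eq:product} has property $(*)$.
\end{proof}

\begin{theorem}\label{thm:square}
Assume (S), and suppose that $C(K)$ has a Borel presentation as an algebra. Let $L=(\N^*)^m$. The following are equivalent:
\begin{enumerate}[(i)]
\item $C(L)$ embeds isometrically into $C(K)$ doing SPR with constant $14$.
\item Some injective operator $T:C(L)\to C(K)$ has a range doing PR.
\item There is an injective operator $T:C(L\times L)\to C(K)$.
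\item There is an isometric embedding $C(L\times L)\to C(K)$ with property $(*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:positive}(i), (iv) implies (i). Clearly (i) implies (ii), and (iv) implies (iii). It remains to derive (iv) from each of (ii) and (iii).

In either case, Theorem \ref{thm:lift} gives a continuous lifting $g$ of $f_T$ on a cube $[E,A]$. Split $A$ into infinite sets $A_1,\dots,A_{2m}$. For $x_j\in\ell_\infty(A_j)/c_0(A_j)$, put
\[
\Lambda(x)=
\begin{cases}
T\langle x_1,\dots,x_m\rangle\cdot T\langle x_{m+1},\dots,x_{2m}\rangle&\text{in case (ii)},\\
T\langle x_1,\dots,x_{2m}\rangle&\text{in case (iii)}.
\end{cases}
\]
If all $B_j\subseteq A_j$ are infinite, then $\Lambda(\chi_{B_1},\dots,\chi_{B_{2m}})\neq0$. This follows from injectivity and, in case (ii), from the absence of non-zero disjoint pairs in the range of $T$.

Suppose that the $x_j$ take values in a fixed finite subset of $\D$. By multilinearity and \eqref{eq:polar}, $\Lambda(x)$ is then a fixed polynomial in finitely many functions $\pi g(E\cup B)$, where each $B$ is a union of level sets of the $x_j$. So $\|\Lambda(x)\|$ is a Borel function of such $x$. Composing with Borel maps from $\D$ onto finer and finer finite nets, and passing to the uniform limit, we see that $\|\Lambda(x)\|$ is Borel on $\prod_j\D^{A_j}$. After identifying each $A_j$ with $\N$, Lemma \ref{lem:james} gives (iv).
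\end{proof}

\subsection{Open questions}

All our negative results pass through Theorem \ref{thm:lift}, whose hypothesis (S) we have verified only in the Silver model.

\begin{question}
Does the Proper Forcing Axiom imply the conclusion of Theorem \ref{thm:lift} for every normed space with a Borel presentation?
\end{question}

Theorem \ref{thm:square} also suggests a question in which neither remainders nor additional axioms appear.

\begin{question}
Let $L$ and $K$ be infinite compact spaces such that $C(L)$ embeds into $C(K)$ doing SPR. Must $C(L\times L)$ embed isomorphically into $C(K)$?
\end{question}

\end{document}
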